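# The price of collapsing in supervised clustering over a graph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Supervised clustering selects a grouping of the predictors, subject to a given graph, and fits one coefficient per group by least squares. In this article, we ask how much accuracy must be given up by reporting such a fit when the true groups cannot be recovered, or do not exist. The answer is a factor of two. For every design, graph and estimator, we prove that some rule for selecting the grouping has, at all parameter values, at most twice the risk of that estimator plus an oracle term. The factor cannot be lowered on graphs of large average degree, whereas it is one for feature selection alone with orthogonal predictors. For orthogonal designs, we attain the factor by a single isotonic regression applied to an empirical Bayes estimate. A related construction covers Gaussian designs with more predictors than observations. We also determine the coefficient distributions for which collapsing can improve on least squares.

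*Some key words*: Compound decision; Isotonic regression; Least squares after selection; Oracle inequality.

## 1. INTRODUCTION

Shen et al. (2012) estimate regression coefficients by collapsing them into groups that are connected in a given graph. They show that their method reproduces the oracle estimator, least squares on the true grouping, when the groups are well separated. They also suggest that collapsing can pay when no two nonzero coefficients are equal, and support this by the simulations of their Example 3. For a fixed grouping, this is a matter of bias against variance. A selected grouping, however, puts together predictors with similar errors as well as predictors with similar coefficients, and averaging does not remove an error that the members of a group share. It is therefore unclear whether any collapsed fit can compete with a good shrinkage estimator.

Existing theory does not settle this. The oracle properties of Zhu et al. (2013), Ke et al. (2015) and Stokell et al. (2021) require separated groups. Bounds for penalized selection (Barron et al., 1999; Fan & Guan, 2018) need no separation, but they pay the logarithm of the number of candidate models. For $K\ge2$ groups on a complete graph with $p$ nodes, this is of order $p\log K$, no better than the risk of ungrouped least squares. Bonhomme et al. (2022) obtain convergence rates for grouping as an approximation to continuous heterogeneity in long panels. Refitting after feature selection can preserve the rate of the lasso (Belloni & Chernozhukov, 2013), although it may also do harm (Lederer, 2013). Empirical Bayes estimators attain the best equivariant risk for normal means (Jiang & Zhang, 2009; Greenshtein & Ritov, 2009), but they are not least squares fits to any grouping.

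Our objective is to compare collapsed fits directly with unrestricted estimators. We show that the price of collapsing is a factor of two in risk, apart from an oracle term that does not involve the number of groupings. We then give an algorithm that attains this factor without any separation condition. In contrast, the $L_0$-criterion underlying Shen et al. (2012) can lose an arbitrarily large factor, however it is tuned.

Three earlier ideas enter the analysis. First, a posterior draw has twice the Bayes risk; see, for instance, Blau & Michaeli (2018). What is needed here is control of the draw after it has been refitted to the same data. Second, our lower bounds start from a prior under which all selection rules tie, an idea that goes back to admissibility theory for variable selection (Kempthorne, 1984). Third, pooling is profitable for oppositely ordered pairs, as in the theory of information disclosure of Rayo & Segal (2010).

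## 2. PROPOSED METHOD

### 2.1. Collapsing rules

Consider the model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix and $\sigma$ is known. The risk of an estimator is $R(\hat\beta,\beta)=E\|X(\hat\beta-\beta)\|^2$.

Let $\mathcal E$ be an undirected graph on $\{1,\dots,p\}$. A grouping is a partition $\mathcal G=(\mathcal G_0,\dots,\mathcal G_K)$ in which $\mathcal G_0$ may be empty and each of the other $K=K(\mathcal G)$ parts induces a connected subgraph. Let $V_{\mathcal G}$ consist of the vectors that vanish on $\mathcal G_0$ and are constant on each other part, and let $P_{\mathcal G}$ be the projection onto $XV_{\mathcal G}$.

A *collapsing rule* selects $\hat{\mathcal G}$ from $Y$, possibly with auxiliary randomization, and reports a least squares estimate over $V_{\hat{\mathcal G}}$ computed from the same $Y$. One example is the criterion of Shen et al. (2012) at $\tau=0^+$, which minimizes $\|Y-X\beta\|^2$ subject to
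$$\sum_j I(\beta_j\ne0)\le s_1,\qquad \sum_{j<j':(j,j')\in\mathcal E}I(\beta_j\ne\beta_{j'})\le s_2.\tag{2}$$

Let $K^0(\beta)$ be the least $K(\mathcal G)$ with $\beta\in V_{\mathcal G}$. To allow for inexact groups, define the oracle risk
$$r(\beta)=\min_{\mathcal G}\{\|(I-P_{\mathcal G})X\beta\|^2+\sigma^2K(\mathcal G)\}\le\sigma^2K^0(\beta).\tag{3}$$

### 2.2. Reflection and isotonic regression

Call the design orthogonal if $X^{\mathrm T}X=I_p$. Then $Z=X^{\mathrm T}Y\sim N(\beta,\sigma^2I_p)$ is sufficient, and we may take $X=I_p$ and $Y=Z$. Given a pilot estimate $\tilde\beta$, we seek a grouping whose fit $P_{\mathcal G}Z$ lies close to it. The relevant quantity is the reflection of the data in the pilot.

LEMMA 1. *Let $w=2\tilde\beta-Z$. For any orthogonal projection $P$ and any vector $m$,*
$$\|PZ-\tilde\beta\|^2-\|m-\tilde\beta\|^2=\langle m,Z-m\rangle+\langle(I-P)w,m\rangle-\langle Pw,Z-m\rangle.\tag{4}$$

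Taking $m=Z$ shows that collapsing changes the squared distance to the pilot by
$$\langle(I-P_{\mathcal G})w,Z\rangle=\sum_{j\in\mathcal G_0}w_jZ_j+\sum_{k=1}^K\frac1{|\mathcal G_k|}\sum_{j<j':\,j,j'\in\mathcal G_k}(w_j-w_{j'})(Z_j-Z_{j'}).\tag{5}$$
Identity (5) holds for any vector $w$. It suggests pooling the predictors on which $w$ and $Z$ are oppositely ordered.

Accordingly, let $u$ be the projection of $w$ onto the cone
$$\mathcal C(Z)=\{c\in\mathbb R^p:\ c_j\le c_{j'}\text{ whenever }Z_j<Z_{j'}\}.$$
Ties in $Z$ have probability zero and are ignored. Call the level sets of $u$ blocks, and let $P$ average over blocks. We use two standard properties of isotonic regression (Robertson et al., 1988, Ch. 1):
$$u=Pw,\qquad \langle w-u,c\rangle\le0\quad\{c\in\mathcal C(Z)\}.\tag{6}$$

### 2.3. Algorithm 1: reflect, pool and refit

*Step 1.* Compute a pilot estimate $\tilde\beta$ from $Z$, and set $w=2\tilde\beta-Z$.

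*Step 2.* Sort the predictors by $Z_j$, and find the blocks of the isotonic regression of $w$ by pooling adjacent violators.

*Step 3.* Split each block into its connected components in $\mathcal E$. Estimate each coefficient by the mean of $Z$ over its component.

The algorithm has no tuning parameter and needs $O(p\log p+|\mathcal E|)$ operations beyond the pilot. The pilot affects only the grouping, and the reported coefficients are ordinary least squares estimates.

## 3. EXAMPLES

We consider three examples that can be treated analytically. In each, the design is orthogonal and the graph is complete.

*Example 1.* Let the coefficients be independent $N(0,A)$. The posterior mean is $cZ$ with $c=A/(A+\sigma^2)$, and its Bayes risk is $pc\sigma^2$. For any projection $P$,
$$\|PZ-cZ\|^2=(1-c)^2\|PZ\|^2+c^2\|(I-P)Z\|^2.$$
Hence the best collapsing rule has $P=0$ or $P=I$, and its Bayes risk is $p\min(A,\sigma^2)$. When $A=\sigma^2$, every collapsing rule has exactly twice the Bayes risk of the posterior mean.

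*Example 2.* More generally, let the coefficients be independent draws from a distribution with finite variance. Write $m(z)$ and $v(z)$ for the posterior mean and variance of $\beta_j$ given $Z_j=z$.

PROPOSITION 1. *If $\inf_z v(z)\ge\sigma^2/2$ and $m(0)=0$, every collapsing rule has Bayes risk at least $p\sigma^2$. Otherwise, there is $c>0$ such that some collapsing rule has Bayes risk at most $(1-c)p\sigma^2$ for all large $p$. For rules with empty $\mathcal G_0$, the same holds with the condition on $m(0)$ omitted.*

Since $v=\sigma^2m'$, a bounded distribution always has $\inf v=0$. Thus collapsing can help for uniform coefficients, the type simulated by Shen et al. (2012), although it cannot help for centred normal coefficients with variance at least $\sigma^2$.

*Example 3.* Let $\sigma=1$, $D\ge4$, $\varepsilon=10^{-3}(D+2)^{-2}$ and $k=\lfloor\varepsilon p\rfloor$. Suppose that $k$ coefficients equal $D$ and the rest vanish.

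PROPOSITION 2. *For fixed $D$, with probability tending to one as $p\to\infty$, every minimizer under (2), for every $(s_1,s_2)$, satisfies $\|\hat\beta-\beta\|^2>k/40$.*

Rounding each $Z_j$ to $\{0,D\}$ has risk $pD^2\Phi(-D/2)$, where $\Phi$ is the standard normal distribution function. Relative to the best equivariant risk, (2) therefore loses a factor that grows without bound in $D$, even with data-dependent tuning. By Corollary 1 below, Algorithm 1 asymptotically loses at most a factor of two for every $D$.

## 4. THEORY

We first bound the price of collapsing without any condition on the design, the graph or the coefficients.

THEOREM 1 (Arbitrary design and graph). *For any estimator $\tilde\beta$ in (1), there is a collapsing rule $\hat\beta$ such that*
$$R(\hat\beta,\beta)\le2R(\tilde\beta,\beta)+\sigma^2K^0(\beta)\qquad(\beta\in\mathbb R^p).\tag{7}$$
*For any $\eta>0$, there is also a collapsing rule such that*
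$$R(\hat\beta,\beta)\le(2+\eta)R(\tilde\beta,\beta)+(1+\eta^{-1})r(\beta)\qquad(\beta\in\mathbb R^p).\tag{8}$$

For example, take an orthogonal design, a complete graph and bounded coefficients. Cutting their range into about $p^{1/3}$ intervals gives $r(\beta)=O(p^{1/3})$. The last term of (8) is then negligible against a risk of order $p$, even if all coefficients are distinct. Selecting the fit nearest to $X\tilde\beta$ and using the triangle inequality would give the leading constant four. The next result shows that two is the correct constant, and that it is due to the edges.

THEOREM 2 (Role of the graph). *Suppose that the design is orthogonal.*

(A) *For any $a<2$ and $C<\infty$, there is $d$ with the following property. On every graph of average degree at least $2d$, there is an estimator $\tilde\beta$ for which no collapsing rule satisfies $R(\hat\beta,\beta)\le aR(\tilde\beta,\beta)+C\sigma^2K^0(\beta)$ for all $\beta$.*

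(B) *If the graph has no edges, then for any $\tilde\beta$ and $\eta>0$, some collapsing rule satisfies $R(\hat\beta,\beta)\le(1+\eta)R(\tilde\beta,\beta)+(4+16/\eta)r(\beta)$ for all $\beta$.*

By (3), part (A) also holds with $r(\beta)$ in place of $\sigma^2K^0(\beta)$. We have not determined the best constant for particular sparse graphs, such as the fused graph.

The rules in Theorem 1 are randomized and come from a minimax argument. We now turn to Algorithm 1. Call an estimator equivariant if permuting $Z$ permutes the estimate in the same way. Let $R^*(\beta)$ be the smallest risk at $\beta$ of any equivariant estimator, including those that know the unordered coefficient values. Let $r_c(\beta)$ be the minimum in (3) over all partitions with empty $\mathcal G_0$, connected or not. Finally, let $\alpha=\sum_j(d_j+1)^{-1}$, where $d_j$ is the degree of node $j$.

THEOREM 3 (Algorithm 1). *Suppose that the design is orthogonal and the pilot is equivariant, with regret $\Delta=R(\tilde\beta,\beta)-R^*(\beta)$. The following hold for every $p$ and every $\beta\in\mathbb R^p$.*

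(A) *On the complete graph, the output of Algorithm 1 satisfies*
$$R(\hat\beta,\beta)^{1/2}\le\min\big[\{2R^*(\beta)\}^{1/2}+3r_c(\beta)^{1/2},\ \sigma p^{1/2}\big]+2\Delta^{1/2}.\tag{9}$$

(B) *On an arbitrary graph, let $\bar R$ be its risk averaged over the $p!$ rearrangements of $\beta$ among the nodes. Then $\bar R^{1/2}$ is at most the right side of (9) plus $\{\alpha E(\max_jZ_j-\min_jZ_j)^2/2\}^{1/2}$.*

Part (B) describes a graph that carries no information about the coefficients. Such a graph serves nearly as well as the complete graph if its degrees are large.

For a fully data-driven rule, take as pilot the estimator of Jiang & Zhang (2009). This is the posterior mean under the nonparametric maximum likelihood estimate of the prior, computed from the order statistics of $Z$.

COROLLARY 1. *Consider orthogonal designs with $p\to\infty$. Suppose that $\max_j|\beta_j|\le L\sigma$ for a fixed $L$, and that $R^*(\beta)/\{\sigma^2(\log p)^5\}\to\infty$. With this pilot, on the complete graph,*
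$$R(\hat\beta,\beta)\le\{1+o(1)\}\min\{2R^*(\beta),\ p\sigma^2\}.$$
*The same bound holds for $\bar R$ on any graphs with $\alpha\sigma^2\log p=o\{R^*(\beta)\}$. Conversely, for each $a<2$ there is $L$ such that every sequence of collapsing rules has $\liminf R(\hat\beta,\beta)/R^*(\beta)>a$ along some sequence $\beta$ satisfying the two conditions.*

Lastly, we allow $p>n$. Let $X$ have independent $N(0,1/n)$ entries, independent of $\epsilon$, with $n/p\to\delta\in(0,\infty)$. Suppose that the coefficients are uniformly bounded and that their empirical distribution converges to a known nondegenerate distribution $F$.

For $\theta\sim F$ observed in $N(0,\nu^2)$ noise, let $m_\nu$ be the posterior mean function and $B(\nu)$ its Bayes risk. Set $\nu_0^2=\sigma^2+E(\theta^2)/\delta$ and $\nu_{t+1}^2=\sigma^2+B(\nu_t)/\delta$. Since $B$ is continuous and nondecreasing, $\nu_t$ decreases to a fixed point $\nu_*$. Approximate message passing (Donoho et al., 2009) starts from $\tilde\beta^0=0$ and $U^0=Y$, and iterates
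$$Z^t=\tilde\beta^t+X^{\mathrm T}U^t,\quad \tilde\beta^{t+1}=h_t(Z^t),\quad U^{t+1}=Y-X\tilde\beta^{t+1}+\frac1n\sum_jh_t'(Z^t_j)\,U^t,\tag{10}$$
with $h_t=m_{\nu_t}$ applied componentwise. Its limiting squared error per coefficient is $B(\nu_*)$ (Bayati & Montanari, 2011).

THEOREM 4 (Gaussian design). *For any $\eta>0$, there are an integer $t$ and a partition of the line into finitely many intervals, depending only on $(F,\sigma,\delta,\eta)$, with the following property. On the complete graph, group the predictors by the interval containing $Z^t_j$, and fit by least squares. Then almost surely*
$$\limsup_{p\to\infty}p^{-1}\|\hat\beta-\beta\|^2\le2B(\nu_*)+\eta.$$

Thus a bounded number of groups suffices, even if all $p>n$ coefficients are nonzero and distinct. We do not claim that two is optimal at each fixed $\delta$.

## SUPPLEMENTARY MATERIAL

This section contains the proofs. We take $\sigma=1$, except in the proof of Theorem 4.

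*Proof of Lemma 1.* The right side of (4) equals $\langle m,Z\rangle-\|m\|^2+\langle w,m\rangle-\langle w,PZ\rangle$. Substituting for $w$ gives $2\langle\tilde\beta,m\rangle-\|m\|^2-2\langle\tilde\beta,PZ\rangle+\|PZ\|^2$, which is the left side. □

*Proof of Proposition 1.* Put $g(z)=2m(z)-z$, so that $g'=2v-1$. The Bayes risk of a collapsing rule exceeds that of $Z$ by
$$E\{\|P_{\hat{\mathcal G}}Z-m(Z)\|^2-\|Z-m(Z)\|^2\},$$
which is the expectation of (5) with $w_j=g(Z_j)$. If $g$ is nondecreasing, the pairwise terms in (5) are nonnegative. If also $g(0)=0$, so are the terms from $\mathcal G_0$.

If $\inf v<1/2$, then $g$ is strictly decreasing on some bounded interval $J$. Pool the $N$ observations in $J$ and leave the others as singletons. The expectation of (5) is $E(N-1)_+\,\mathrm{cov}\{Z_1,g(Z_1)\mid Z_1\in J\}$, which is negative and of order $p$. If $g(0)\ne0$, then $zg(z)<0$ on an interval adjacent to zero. Assigning the observations in that interval to $\mathcal G_0$ again gains order $p$. □

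*Proof of Proposition 2.* With probability tending to one, at least $0.15p$ null coordinates have $Z_j\ge1$, at least $0.3k$ nonnull coordinates have $|Z_j-D|\ge1$, and at least $0.6k$ have $|Z_j-D|<1$. Suppose that this occurs and that some minimizer has loss at most $k/40$.

The constraints are invariant under permutations, so an exchange argument gives $\hat\beta\in\mathcal C(Z)$. Moreover, each nonzero value of $\hat\beta$ is the mean of $Z$ over its level set. At most $k/40$ null coordinates have $|\hat\beta_j|\ge1$, so at least $p/10$ coordinates have $Z_j\ge1>|\hat\beta_j|$. A nonzero level set containing one of them has observations on both sides of 1, and there is at most one such set. Hence some level set $H$, possibly the zero set, has size at least $p/20$ and value $h$ with $|h|<1$.

Let $A$ consist of the nonnull coordinates with $|\hat\beta_j-D|\le1/2$. Then $|A|\ge0.9k$, and each level set meeting $A$ has at most $2k$ members. Choose $T\subset A$ of size $t=\lceil40k^2/p\rceil$ on which $|Z_j-D|<1$. Change $\hat\beta_j$ to $h$ on $T$, and to $Z_j$ on $A\setminus T$.

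This creates no new nonzero coefficient. It separates at most $2k^2$ equal pairs and equalizes at least $tp/20\ge2k^2$ unequal pairs, so (2) still holds. At least $0.2k$ members of $A$ had residuals of size at least $1/2$. The residual sum of squares therefore changes by at most
$$t(D+2)^2-0.05k\le0.04k+(D+2)^2-0.05k,$$
which is negative for large $p$, a contradiction. □

LEMMA 2. *Let $T:\mathbb R^p\to[0,\infty]$. Suppose that for every finitely supported prior, some collapsing rule has Bayes risk at most the prior mean of $T$. Then some collapsing rule has risk at most $T(\beta)$ for all $\beta$.*

*Proof.* Identify a rule with its selection probabilities $\phi_{\mathcal G}(y)$. The rules form a convex, weak-star compact subset of a finite product of copies of $L_\infty(\mathbb R^n)$, and the risk at each $\beta$ is affine and continuous. By compactness, it suffices to satisfy finitely many of the inequalities, with finite right sides. If that were impossible, the compact convex set of risk vectors would be strictly separated from the orthant below $T$. The separating functional has nonnegative coefficients, so it defines a prior that violates the hypothesis. □

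*Proof of Theorem 1.* Let $\theta$ have a finitely supported prior. Put $\mu=X\theta$, $m=E(\mu\mid Y)$ and $\Sigma=\mathrm{cov}(\mu\mid Y)$, and let $B=E\|m-\mu\|^2\le ER(\tilde\beta,\theta)$. Assign a grouping $\mathcal G(\theta)$ to each support point, and write $Q=P_{\mathcal G(\theta)}$.

Consider the rule that draws $\theta'$ from the posterior, independently of $\theta$ given $Y$, and selects $\mathcal G(\theta')$. Since $(\theta',Y)$ and $(\theta,Y)$ have the same law, its Bayes risk is
$$B+E\|P_{\mathcal G(\theta')}Y-m\|^2=B+E\|QY-m\|^2.$$
The Jacobian of $m$ with respect to $Y$ is $\Sigma$. Gaussian integration by parts, conditionally on $\theta$, gives $E\langle Q\epsilon,m\rangle=E\,\mathrm{tr}(Q\Sigma)\ge0$. Also $E\langle Q\epsilon,Q\mu\rangle=0$. Expanding $QY-m=Q\epsilon+(Q\mu-m)$ therefore yields
$$E\|QY-m\|^2\le EK\{\mathcal G(\theta)\}+E\|Q\mu-m\|^2.$$

For (7), let $\mathcal G(\theta)$ attain $K^0(\theta)$, so that the last term is $B$. For (8), let it attain $r(\theta)$, and bound the last term by $(1+\eta)B+(1+\eta^{-1})E\|(I-Q)\mu\|^2$. Lemma 2 completes the proof. □

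*Proof of Theorem 2.* (A) We may assume $a\ge1$ and $C\ge0$. Let $F_k$ be the symmetric binomial distribution on $k$ points, standardized to mean zero and variance one. For $\vartheta\sim F_k$ and $W_1\mid\vartheta\sim N(\vartheta,1)$, let $m_k$ be the posterior mean and $B_k$ the Bayes risk. The estimator $W_1/2$ has Bayes risk $1/2$, so
$$\zeta_k^2:=E\{m_k(W_1)-W_1/2\}^2=1/2-B_k.$$
As $F_k$ converges weakly to $N(0,1)$, the marginal density converges pointwise, and the posterior variance converges pointwise to $1/2$. Fatou's lemma gives $\liminf B_k\ge1/2$, so $\zeta_k\to0$.

Let $W$ consist of $q$ independent copies of $W_1$. Every orthogonal projection satisfies $\|PW-W/2\|=\|W\|/2$. Since $E\|W\|^2=2q$, the triangle inequality gives
$$E\inf_P\|PW-m_k(W)\|^2\ge q(2^{-1/2}-\zeta_k)^2.\tag{11}$$

Successively deleting nodes of degree below $d$ leaves a nonempty induced subgraph $H$ with minimum degree at least $d$. Let $q=|H|$. Put $\theta_j=M+\vartheta_j$ on $H$, with independent $\vartheta_j\sim F_k$, and put $\theta_j=0$ elsewhere. Take $\tilde\beta$ to be the posterior mean, whose Bayes risk is $qB_k\le q/2$.

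If $N_j$ neighbours of $j$ in $H$ share its value, then $K^0(\theta)\le\sum_{j\in H}(1+N_j)^{-1}$. Given that $\vartheta_j$ takes a value of probability $\pi$, the count $N_j$ is binomial and $(1+N_j)^{-1}$ has mean at most $\{(d+1)\pi\}^{-1}$. Hence $EK^0(\theta)\le qk/(d+1)$.

Now let $M\to\infty$ with $\vartheta$ and $\epsilon$ fixed. Then $\|P_{\mathcal G}Z-\tilde\beta\|\to\infty$ unless $P_{\mathcal G}1_H=1_H$. In the latter case no group crosses the boundary of $H$, and $\mathcal G_0$ avoids $H$. The restriction of $P_{\mathcal G}Z-\tilde\beta$ to $H$ then has the form $PW-m_k(W)$, where $W_j=Z_j-M$. By Fatou's lemma and (11), if the stated risk bound were attainable for every $M$, then
$$(2^{-1/2}-\zeta_k)^2\le(a-1)/2+Ck/(d+1).$$
This fails when first $k$ and then $d$ are chosen large.

(B) Here $r(\theta)=\sum_j\min(\theta_j^2,1)$. For a finitely supported prior, let $m_j$ and $v_j$ be the posterior mean and variance of $\theta_j$ given $Z$, and let $B=\sum_jEv_j$. Put $Q_j=I(|\theta_j|>1)$ and $q_j=E(Q_j\mid Z)$. Integration by parts and the Cauchy–Schwarz inequality give
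$$\sum_jE(q_jv_j)=\sum_jE\{Q_j\epsilon_j(m_j-\theta_j)\}\le\{B\,Er(\theta)\}^{1/2}.$$

Retain predictor $j$ when $q_j\ge1/2$, as in the median probability model of Barbieri & Berger (2004). For a retained predictor,
$$(Z_j-m_j)^2\le2E\{Q_j(Z_j-m_j)^2\mid Z\}\le4E(Q_j\epsilon_j^2\mid Z)+8q_jv_j.$$
For a discarded predictor, apply the Cauchy–Schwarz inequality to both terms of
$$(1-q_j)m_j=E\{(1-Q_j)\theta_j\mid Z\}+\mathrm{cov}(Q_j,\theta_j\mid Z).$$
This gives $m_j^2\le4E\{(1-Q_j)\theta_j^2\mid Z\}+4q_jv_j$. The Bayes risk of the rule is thus at most
$$B+4Er(\theta)+8\{B\,Er(\theta)\}^{1/2}\le(1+\eta)B+(4+16/\eta)Er(\theta),$$
and Lemma 2 applies. □

*Proof of Theorem 3.* Assume $\Delta<\infty$. Let $\theta$ be a uniformly random rearrangement of $\beta$, let $Z=\theta+\epsilon$, and put $m=E(\theta\mid Z)$. The Bayes risk of an equivariant estimator equals its risk at $\beta$. Since $m$ is equivariant, $R^*(\beta)=E\|m-\theta\|^2$.

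(A) Let $u$ and $P$ be as in (6), and define
$$s=Z-m,\qquad e=\tilde\beta-m,\qquad f=PZ-m=Ps-(I-P)m.$$
Write $\|\cdot\|_*=(E\|\cdot\|^2)^{1/2}$, and put $b=R^*(\beta)^{1/2}$, $x=\|f\|_*$, $y=\|e\|_*$ and $\rho=r_c(\beta)^{1/2}$. By orthogonality, $y^2=\Delta$ and $R(\hat\beta,\beta)=b^2+x^2$. Lemma 1 becomes
$$\|f\|^2=2\langle f,e\rangle+\langle m,s\rangle+\langle w-u,m\rangle-\langle u,s\rangle.\tag{12}$$
We treat the last three terms in turn.

First, $s=E(\epsilon\mid Z)$ and $\epsilon=s+m-\theta$. Therefore
$$E\langle m,s\rangle=E\langle m,\epsilon\rangle=E\langle m-\theta,\epsilon\rangle=b^2.\tag{13}$$

Second, $m\in\mathcal C(Z)$. Indeed, in the posterior sum for $m_j-m_{j'}$, pair each $\theta$ with the vector obtained by exchanging coordinates $j$ and $j'$. The pair contributes a positive multiple of
$$(\theta_j-\theta_{j'})[\exp\{(\theta_j-\theta_{j'})(Z_j-Z_{j'})\}-1],$$
which is nonnegative when $Z_j>Z_{j'}$. Thus $\langle w-u,m\rangle\le0$ by (6).

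Third, let $Q$ average over a partition attaining $r_c(\theta)$, chosen from $\theta$ alone. Then $\|QZ-\theta\|_*=\rho$. Since $u\in\mathcal C(Z)$ and this partition has no zero group, (5) gives $\langle u,(I-Q)Z\rangle\ge0$. Consequently,
$$E\langle u,s\rangle=E\langle u,Z-\theta\rangle\ge E\langle u,QZ-\theta\rangle=E\langle u-\theta,QZ-\theta\rangle-E\|(I-Q)\theta\|^2.$$
The right side is at least $-\rho\|u-\theta\|_*-\rho^2$. Moreover, $u-m=-Ps-(I-P)m+2Pe$. The first two terms are orthogonal, so their sum has norm $\|f\|$. Hence $\|u-\theta\|_*\le b+x+2y$.

Taking expectations in (12) now gives
$$x^2\le2xy+b^2+\rho(b+x+2y)+\rho^2.$$
Completing the square,
$$(x-y-\rho/2)^2\le(b+\rho/2)^2+(y+3\rho/2)^2.$$
Thus $x\le b+2y+3\rho$, and $(b^2+x^2)^{1/2}\le2^{1/2}b+2y+3\rho$.

For the other bound, $Z\in\mathcal C(Z)$. By (6), and (4) with $m$ replaced by $Z$, we have $\|PZ-\tilde\beta\|\le\|Z-\tilde\beta\|$. Hence $x\le\|s\|_*+2y$. Since $b^2+\|s\|_*^2=p$, it follows that $(b^2+x^2)^{1/2}\le p^{1/2}+2y$.

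(B) Let $P'$ average over the components in Step 3. By the triangle inequality, it suffices to bound $\|(P'-P)Z\|_*$. Condition on the order statistics of $Z$. By equivariance, the blocks are then fixed sets of ranks, and the ranks are assigned uniformly to the nodes.

Let block $l$ have $C_l$ components, and let $V_l$ be the usual unbiased sample variance of its observations, with $V_l=0$ for a singleton. Given the nodes in each block, the observations are uniformly permuted within it. On block $l$, the matrix $P'-P$ projects onto $C_l-1$ contrasts. The conditional mean of $\|(P'-P)Z\|^2$ is therefore $\sum_l(C_l-1)V_l$.

We bound $C_l$ by the argument of the Caro–Wei inequality. Each component contains a node that has the lowest rank among the members of block $l$ in its closed neighbourhood. By symmetry, node $j$ has this property with probability at most $(d_j+1)^{-1}$. So $C_l$ has mean at most $\alpha$, given the order statistics. Finally, $V_l$ is at most half the squared range of its block, and the blocks occupy disjoint intervals. Thus $\sum_lV_l\le(\max_jZ_j-\min_jZ_j)^2/2$. □

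LEMMA 3. *If the entries of $\beta$ lie in $N$ disjoint intervals of length at most one, then for every $\zeta>0$,*
$$r_c(\beta)\le9\zeta^2R^*(\beta)+1+N(3+\zeta^{-1}\log p).$$

*Proof.* Within each interval, pair the smallest entry with the largest, the second smallest with the second largest, and so on. Let $c_j$ be the median of the entries in the interval containing $\beta_j$. A pair with gap $h$ contributes at most $h^2$ to $V=\sum_j(\beta_j-c_j)^2$, and an unpaired entry contributes nothing.

Under the prior that exchanges each pair independently with probability $1/2$, the Bayes risk is at most $R^*(\beta)$. By reduction to testing, a pair with gap $h\le1$ contributes at least $(h^2/2)\Phi(-2^{-1/2}h)\ge h^2/9$ to that risk. Thus $V\le9R^*(\beta)$.

Within each interval, form one group from the entries with $|\beta_j-c_j|\le p^{-1/2}$. Group the rest by the sign of $\beta_j-c_j$ and the integer part of $-\zeta^{-1}\log|\beta_j-c_j|$. This uses at most $3+\zeta^{-1}\log p$ groups per interval, and the total squared bias is at most $1+\zeta^2V$. □

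*Proof of Corollary 1.* Let $R^S$ be the smallest risk at $\beta$ among estimators that apply one fixed function to every $Z_j$. It is $p$ times the scalar Bayes risk under the empirical distribution of $\beta$, and $R^S\ge R^*$. We use two results for uniformly bounded normal means.

- Jiang & Zhang (2009, Theorem 1): if $R^S/(\log p)^5\to\infty$, their estimator has risk at most $\{1+o(1)\}R^S$.
- Greenshtein & Ritov (2009, Corollary 5.2): $R^S-R^*=O(1)$.

Together these give $\Delta=o(R^*)$. Lemma 3 gives $r_c=o(R^*)$, on letting $p\to\infty$ and then $\zeta\to0$. Also $R^*\le p$ and $E(\max_jZ_j-\min_jZ_j)^2=O(\log p)$. The upper bounds follow from Theorem 3.

For the converse, draw all coefficients independently from $F_k$. By (11), every collapsing rule has Bayes risk at least $p\{B_k+(2^{-1/2}-\zeta_k)^2\}$. Its risk is $O(p)$ uniformly over the support of the prior. With prior probability tending to one, the empirical frequencies are within $p^{-1/3}$ of those of $F_k$. Some $\beta$ with such frequencies therefore has risk at least this lower bound minus $o(p)$.

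Along this sequence, $R^S/p\to B_k$ by continuity in the $k$ weights, so $R^*/p\to B_k>0$. The lower limit of the risk ratio is at least $1+(2^{-1/2}-\zeta_k)^2/B_k$, which tends to two as $k\to\infty$. □

*Proof of Theorem 4.* We use state evolution in the following form (Bayati & Montanari, 2011, Theorem 1 and Lemma 1). For any Lipschitz functions $h_0,h_1,\dots$ in (10), the empirical law of $(\beta_j,Z^0_j,\dots,Z^t_j)$ converges almost surely, with its second moments, to that of $(\theta,\xi_0,\dots,\xi_t)$. Here $\theta\sim F$ and $\xi_i=\theta+N_i$, where $(N_i)$ is centred Gaussian and independent of $\theta$. With $\hat\theta_0=0$ and $\hat\theta_{i+1}=h_i(\xi_i)$,
$$\lim n^{-1}\langle U^i,U^l\rangle=E(N_iN_l)=\sigma^2+\delta^{-1}E\{(\hat\theta_i-\theta)(\hat\theta_l-\theta)\}.\tag{14}$$

For $h_t=m_{\nu_t}$, this gives $EN_t^2=\nu_t^2$. We claim also that
$$E\{(\hat\theta_t-\theta)(\hat\theta_{t+1}-\theta)\}=B(\nu_t).$$
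This is immediate for $t=0$. If it holds at $t-1$, then (14) gives $E(N_{t-1}N_t)=\nu_t^2$, so $N_{t-1}-N_t$ is independent of $(\theta,N_t)$. Thus $\hat\theta_{t+1}=E(\theta\mid\xi_{t-1},\xi_t)$, which proves the claim at $t$. In particular,
$$E(\hat\theta_{t+1}-\hat\theta_t)^2=B(\nu_{t-1})-B(\nu_t)\to0.\tag{15}$$

We next find the limiting least squares criterion. Replace only $h_t$ in (10) by a smooth Lipschitz function $h$. Then $Y-Xh(Z^t)=U^{t+1}-\omega_{p,t}U^t$, where
$$\omega_{p,t}\to\omega_t=\delta^{-1}Eh'(\xi_t)=E\{h(\xi_t)N_t\}/(\delta\nu_t^2).$$
By (14), $n^{-1}\|Y-Xh(Z^t)\|^2$ converges to
$$S_t(h)=\sigma^2+\delta^{-1}E\{h(\xi_t)-\theta\}^2-2\omega_t\big(\sigma^2+\delta^{-1}E[\{h(\xi_t)-\theta\}(\hat\theta_t-\theta)]\big)+\omega_t^2\nu_t^2.$$
With the second expression for $\omega_t$, this extends to step functions by approximation in $L_2$. The extension is valid because $\xi_t$ has no atoms and the operator norm of $X$ is almost surely bounded.

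Let $\xi=\theta+N$ with $N\sim N(0,\nu_*^2)$, and from now on take norms and inner products in $L_2$ of the law of $\xi$. Put $m=m_{\nu_*}$, $s(z)=z-m(z)$, $B=B(\nu_*)$ and $\gamma=\delta\nu_*^2=\delta\sigma^2+B$. By (15), $E[\{h(\xi_t)-\theta\}(\hat\theta_t-\theta)]\to B$. Therefore
$$S_t(h)\to S(h)=\nu_*^2(1-\langle h,s\rangle/\gamma)^2+\delta^{-1}\|h-m\|^2.$$

Fix a finite partition of the line into nondegenerate intervals, with conditional expectation operator $P$. On its step functions, all these criteria are quadratic polynomials in finitely many variables, and $S$ is strictly convex. Hence the least squares solution converges, as $p\to\infty$ and then $t\to\infty$, to the minimizer of $S$. Differentiation shows that this minimizer is
$$Pm+\kappa Ps,\qquad \kappa=\frac{\gamma-\langle Pm,s\rangle}{\gamma+\|Ps\|^2}.$$
The limiting squared error per coefficient is therefore
$$B+\|(I-P)m\|^2+\kappa^2\|Ps\|^2.\tag{16}$$

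It remains to choose the partition. Assume $\eta<\delta\sigma^2$ and put $g=m-s$. Since $m$ is nondecreasing, there is a nondecreasing step function $m^\circ$ with $\|m-m^\circ\|\,\|g\|\le\eta/2$. Project $g$ onto the cone of nondecreasing step functions with the same breakpoints, and let $P$ average over the level sets of the projection.

As in (6), the projection is $Pg$, and $\langle(I-P)g,m^\circ\rangle\le0$. Thus $\langle(I-P)g,m\rangle\le\eta/2$. Also $\langle Pg,s\rangle=E\{(Pg)(\theta+N)N\}\ge0$, since $Pg$ is nondecreasing. These two inequalities read
$$\|(I-P)m\|^2\le\langle(I-P)m,s\rangle+\eta/2,\qquad \|Ps\|^2\le\langle Pm,s\rangle.$$
As in (13), $\langle m,s\rangle=B$. It follows that $0\le\langle Pm,s\rangle\le B+\eta/2<\gamma$, so $0<\kappa\le1$. Adding the two inequalities bounds (16) by $2B+\eta/2$. Taking $t$ sufficiently large completes the proof. □
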